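# A Short Proof of Structural Continuity for Alphabetic Trees with Nondecreasing Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the General Cost Alphabetic Tree Problem, each leaf pays its own function of its depth, and the total cost is to be minimized. Fujiwara and Jacobs showed that if these functions are nondecreasing and convex, then optimal roots move monotonically with the interval of leaves. This property, called structural continuity, reduces the time for dynamic programming from $O(n^4)$ to $O(n^3)$.

We give a short, self-contained proof. It walks down two optimal trees simultaneously and redistributes the subtrees hanging off the path. Convexity is used once, at a single leaf. The same construction proves structural continuity when the maximum leaf cost is minimized and the functions are only assumed to be nondecreasing.

## 1 Introduction

An alphabetic tree describes a strategy for searching an ordered set by comparisons, and the depth of a leaf is the number of comparisons spent on finding it. Throughout, trees are ordered and each internal node has two children. A *tree on* $[l,r]$ has the leaves $l,l+1,\dots,r$ from left to right. Fujiwara and Jacobs [FJ10] studied the following problem.

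> **General Cost Alphabetic Tree Problem, GAT.** The input consists of functions $f_1,\dots,f_n:\mathbb N_0\to\mathbb R_0^+$. Find a tree $T$ on $[1,n]$ that minimizes $\sum_{x=1}^n f_x(\operatorname{depth}(x,T))$.

Replacing the sum by a maximum gives **max-GAT**. The main structural theorem of [FJ10], Theorem 1 there, concerns GAT with nondecreasing convex functions. It says that adding a leaf at the left end never forces the optimal root to move right, and symmetrically at the right end. This theorem is our subject.

### Related Work

For linear costs, Gilbert and Moore [GM59] gave an $O(n^3)$ dynamic program, and Knuth [Knu71] improved it to $O(n^2)$ by proving monotonicity of the roots. Itai [Ita76] and Wessner [Wes76] extended the speedup to trees of bounded height. An example of Baer [Bae10] shows that monotonicity can fail for the nondecreasing concave functions $f_x(d)=w_x(1-0.6^d)$.

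Fujiwara and Jacobs embed two optimal solutions in an infinite binary tree and consider the first leaf that moves upwards or to the left. They repair the solution by a different argument for each kind of movement. This proof is sketched in [FJ10]. Of the journal version [FJ14], only the abstract was available to me, so the comparison below is with [FJ10] and with the standard general method.

That method is Yao's quadrangle inequality [Yao80]. Borchers and Gupta [BG94] extended it to recurrences with a resource parameter; see [BDV25] for a recent application to alphabetic codes. In these frameworks the cost of a single leaf does not depend on its depth, so the argument has to be redone for GAT. It then has three stages:

1. estimate how the optimal cost changes when a tree is pushed one level down;
2. prove the quadrangle inequality by induction, treating separately intervals that share one leaf and intervals that share several;
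3. deduce monotonicity of the roots.

### Our Results

We reprove Theorem 1 of [FJ10] under its original hypotheses, by one exchange between two trees. The proof needs no infinite tree and no analysis of leaf movements. It also needs none of the three stages above, and it does not use the dynamic programming recurrence. The same exchange gives Theorem 2 of [FJ10], on max-GAT with nondecreasing costs. Both theorems are obtained in a form that allows the algorithm to break ties arbitrarily.

The theorems are due to Fujiwara and Jacobs, and the ingredients of the proof have precedents. Splicing two optimal trees goes back to Knuth [Knu71], and the sketch in [FJ10] joins the left part of one solution to the right part of another. Separating the left and right subtrees along a path is the usual split operation on search trees. The rule steering our walk is the comparison of split points in Yao's induction, and the exchange can be viewed as that induction unrolled. The contribution here is to combine these ideas into one explicit operation whose cost can be read off directly.

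Section 2 defines structural continuity and recalls how it is used. The proofs of the two theorems are in Section 3.

## 2 Dynamic Programming for GAT

### Subproblems

For $1\le l\le r\le n$ and $k\ge0$, subproblem $(l,r,k)$ asks for a tree $T$ on $[l,r]$ minimizing

$$\operatorname{cost}(T)=\sum_{x=l}^r f_x\bigl(k+\operatorname{depth}(x,T)\bigr).$$

Denote the minimum by $c(l,r,k)$. The *position* of an internal node is the largest leaf in its left subtree. For $l<r$, a position is *optimal* for $(l,r,k)$ if it is the root position of some optimal tree.

As in [FJ10], we have $c(l,l,k)=f_l(k)$ and, for $l<r$,

$$c(l,r,k)=\min_{l\le i<r}\bigl\{c(l,i,k+1)+c(i+1,r,k+1)\bigr\}. \tag{1}$$

The minimizers in (1) are exactly the optimal positions. For max-GAT, the sums in the cost and in (1) are replaced by maxima. To solve $(1,n,0)$, only the $O(n^3)$ subproblems with $k+r-l<n$ are needed. Direct evaluation of (1) therefore takes time $O(n^4)$, counting function evaluations and arithmetic operations at unit cost.

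### Structural Continuity

We say that an instance satisfies *structural continuity* if the following hold whenever $l<r$, $k\ge 0$, and $i$ is optimal for $(l,r,k)$.

> **(L)** If $l>1$ and $j$ is optimal for $(l-1,r,k)$, then so is $\min\{i,j\}$.
>
> **(R)** If $r<n$ and $j$ is optimal for $(l,r+1,k)$, then so is $\max\{i,j\}$.

This implies the property defined in [FJ10], which asks only for some optimal position at most $i$ in the first case and at least $i$ in the second. Reversing the order of the leaves interchanges (L) and (R), so it will suffice to prove (L).

For completeness, here is Knuth's speedup under (L) and (R). Process the subproblems by increasing $r-l$, and store an optimal position $\rho(l,r,k)$ for each one with $l<r$. Set $\rho(l,l+1,k)=l$. For $r-l\ge2$, evaluate (1) only at the positions from

$$\lambda=\rho(l,r-1,k)\qquad\text{to}\qquad\mu=\rho(l+1,r,k),$$

and store any best one. This range is nonempty. Indeed, $\lambda=l<\mu$ if $r-l=2$, and otherwise the earlier choices ensure $\lambda\le\rho(l+1,r-1,k)\le\mu$. If $j$ is optimal for $(l,r,k)$, then by (L) and (R) so is $\max\{\lambda,\min\{\mu,j\}\}$, which lies in the range. Hence the algorithm is correct.

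For fixed $k$ and $r-l$, the sum of the range sizes $\mu-\lambda+1$ telescopes to at most $2n$. The total time is thus $O(n^3)$, for GAT and max-GAT alike.

## 3 Proving structural continuity

**Theorem 1.** *Suppose that $0\le f_x(d)-f_x(d-1)\le f_x(d+1)-f_x(d)$ for all $x\in\{1,\dots,n\}$ and $d\ge1$. Then the GAT instance $(f_1,\dots,f_n)$ satisfies structural continuity.*

We describe a tree by what hangs off one of its paths. Fix a leaf $m$ of depth $d$. Each step on the path from the root to $m$ leaves one subtree aside, which we call a *branch*. List the branches from top to bottom as

$$\langle X_1,\dots,X_d\rangle .$$

The root of $X_t$ has depth $t$. A branch is *left* or *right* according to the side of the path on which it hangs.

Conversely, any list of left and right branches defines a tree: hang them in this order, each on its own side, from a path ending in $m$. Reading this tree from left to right gives the left branches in list order, then $m$, then the right branches in reverse list order.

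**Lemma 1.** *Let $S$ be a tree on $[l,r]$ and $T$ a tree on $[l-1,r]$, where $l<r$, with root positions $i\le j$ respectively. Then $S$ has a leaf $m$ such that the sequence of turns leading to $m$ in $S$ starts with a left turn and is a prefix of the sequence leading to $m$ in $T$.*

*Proof.* Walk down both trees from their roots, maintaining that the leaf interval $[a,b]$ under the current node of $S$ is contained in the leaf interval $[a',b']$ under the current node of $T$. As long as the node of $S$ is internal, so is the node of $T$. Let their positions be $s$ and $t$.

If $s\le t$, turn left in both trees; then $[a,s]\subseteq[a',t]$. Otherwise turn right in both; then $[s+1,b]\subseteq[t+1,b']$.

The first turn is left because $i\le j$. The walk ends at a leaf $m$ of $S$, and $m$ lies under the current node of $T$. ∎

*Proof of Theorem 1.* We prove (L), for which we may assume $i<j$. Let $S$ and $T$ be optimal trees for $(l,r,k)$ and $(l-1,r,k)$, with root positions $i$ and $j$. List their branches along the paths to the leaf $m$ of Lemma 1:

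$$S=\langle A_1,\dots,A_p\rangle,\qquad T=\langle B_1,\dots,B_p,\;C_1,\dots,C_q\rangle .$$

By the lemma, $A_t$ and $B_t$ hang on the same side for every $t$, and $A_1$ is a right branch. Among $C_1,\dots,C_q$, let $\alpha$ be left and $\beta$ be right, so that $q=\alpha+\beta$.

Now let the two trees trade their right branches:

> Swap $A_t$ and $B_t$ whenever they are right branches. Then remove the $\beta$ right branches among the $C_t$ from the second list and append them, in order, to the first.

Call the resulting trees $S'$ and $T'$. The tree $S'$ has the left branches of $S$ and the right branches of $T$, each in their original order, so it is a tree on $[l,r]$. Likewise, $T'$ has the left branches of $T$ and the right branches of $S$, so it is a tree on $[l-1,r]$. The first branch of $T'$ is $A_1$, whose leaves are $i+1,\dots,r$. Hence the root of $T'$ has position $i$.

Every branch is used exactly once, and none has moved to a later place in a list. So no leaf in a branch has become deeper, and since the functions are nondecreasing, the total cost of the branches has not increased.

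The two copies of $m$ had depths $p$ and $p+\alpha+\beta$, and now have depths $p+\beta$ and $p+\alpha$. Writing $g(d)=f_m(k+d)$, convexity gives

$$g(p+\alpha)-g(p)\;\le\; g(p+\alpha+\beta)-g(p+\beta),$$

so their total cost has not increased either. Therefore

$$\operatorname{cost}(S')+\operatorname{cost}(T')\le\operatorname{cost}(S)+\operatorname{cost}(T). \tag{2}$$

As $S$ is optimal, $\operatorname{cost}(S')\ge\operatorname{cost}(S)$, and (2) yields $\operatorname{cost}(T')\le\operatorname{cost}(T)$. Thus $T'$ is an optimal tree for $(l-1,r,k)$ with root position $i$. ∎

**Example.** Write $(X,Y)$ for the tree with left subtree $X$ and right subtree $Y$. For the following trees $S$ and $T$, the walk turns left and then right, reaching $m=3$.

| | tree | branches along the path to $3$ |
|---|---|---|
| $S$ | $((2,3),(4,(5,6)))$ | $\langle (4,(5,6)),\ 2\rangle$ |
| $T$ | $((1,((2,3),4)),(5,6))$ | $\langle (5,6),\ 1,\ 4,\ 2\rangle$ |
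| $S'$ | $((2,(3,4)),(5,6))$ | $\langle (5,6),\ 2,\ 4\rangle$ |
| $T'$ | $((1,(2,3)),(4,(5,6)))$ | $\langle (4,(5,6)),\ 1,\ 2\rangle$ |

The depths of leaf $3$ change from $2$ and $4$ to $3$ and $3$, and no branch moves down.

For the maximum objective, the same exchange works without convexity.

**Theorem 2.** *If $f_1,\dots,f_n$ are nondecreasing, then the max-GAT instance $(f_1,\dots,f_n)$ satisfies structural continuity.*

*Proof.* Again it suffices to prove (L) for $i<j$. Choose $S$ and $T$ as before, now optimal for the maximum objective, and construct $T'$ in the same way. Every leaf of $T'$ is at most as deep as it was in $S$ or in $T$: for $m$ this holds because $p+\alpha\le p+q$, and for the other leaves because no branch moved down. Hence

$$\operatorname{cost}(T')\le\max\{\operatorname{cost}(S),\operatorname{cost}(T)\}.$$

Deleting leaf $l-1$ from $T$ and replacing its parent by its sibling gives a tree on $[l,r]$ in which no leaf is deeper than before. Since $S$ is optimal, $\operatorname{cost}(S)\le\operatorname{cost}(T)$. So $\operatorname{cost}(T')\le\operatorname{cost}(T)$, and $T'$ is an optimal tree with root position $i$. ∎

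By Section 2, GAT with nondecreasing convex costs and max-GAT with nondecreasing costs can both be solved in time $O(n^3)$.
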